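\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{proof}{\noindent{\bf Proof\,\,}}{\qed}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\cay}{cay}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Worst--Case Reconstruction from a Tight Semidefinite Relaxation Is as Hard as Semidefinite Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semidefinite programming (SDP) is a standard tool for reconstructing a low--rank matrix from some of its entries, or a sensor network from some of its distances. When the relaxation is {\it tight}, meaning that the desired object is its unique solution, the instance is commonly regarded as solvable in polynomial time, at least approximately. We show that this is true of all tight instances if and only if {\it exact} semidefinite feasibility can be decided in polynomial time in the Turing model, which is a long--standing open problem. Specifically, we prove that each of the following tasks is polynomial--time equivalent to semidefinite feasibility. The first is to locate the sensors of a network in $\R^3$ to within distance $1/2$, given that the network is uniquely localizable and that every measured distance is $1$ or $2$. The second is to approximate a matrix to relative Frobenius error $1/50$ from a worst--case set of integer entries, given that it is the unique minimum nuclear norm completion, has rank $20$, and has coherence and condition number at most $18$. In particular, both tasks are PosSLP--hard. The proof converts an arbitrary linear matrix inequality into polynomial equations that have a single real solution, and whose moment relaxation of a fixed level identifies that solution.
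\end{abstract}

\smallskip
{\bf MSC2020 Subject Classification:} 15A83, 52C25, 68Q17, 90C22

\section{Introduction}
Many inference problems ask for a low--dimensional object that agrees with a few measurements, and are attacked by dropping the dimension constraint. Two examples have been especially influential.
\begin{itemize}
\item {\bf Matrix Completion.} We are given the entries $A_{jl}$, $(j,l)\in\Omega$, of a low--rank matrix $A$. Cand\`es and Recht \cite{CR09} reconstruct $A$ from the following problem, which can be written as an SDP:
\begin{equation}\label{eq:nnm}
\mbox{minimize } \|X\|_* \quad\mbox{subject to}\quad X_{jl}=A_{jl}\ \mbox{ for }(j,l)\in\Omega .
\end{equation}
Here $\|X\|_*$ is the sum of the singular values of $X$.

\item {\bf Sensor Network Localization.} We are given a graph with prescribed edge lengths. Some nodes, the {\it anchors}, have known positions in $\R^d$, and the others, the {\it sensors}, are to be located. A {\it realization} in $\R^h$, where $h\ge d$, is a placement of the sensors that respects all the lengths, the coordinates of the anchors being padded with zeros. The SDP relaxation searches over the realizations in all dimensions at once. Following So and Ye \cite{SY07}, we call the network {\it uniquely localizable} if it has exactly one realization in $\R^h$ for every $h\ge d$.
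\end{itemize}
In both cases, most of the theory is about when the relaxation is tight. Tightness is then taken to yield an efficient algorithm. For instance, a widely quoted conclusion of \cite{SY07} is that uniquely localizable networks can be localized in polynomial time.

Zhu, So and Ye \cite{ZSY09} drew attention to a weakness of this last step. They gave an algorithm that chooses which entries to inspect and reconstructs a so--called stable matrix exactly. As a main advantage over (\ref{eq:nnm}), they pointed out that SDP delivers only an approximate reconstruction in polynomial time. In fact, the general guarantee is weaker still. An SDP solver returns a point that {\it nearly satisfies} the optimality conditions, and such a point need not be {\it near the solution}.

This leads to a basic question. Suppose that we are promised that the relaxation is tight and that the rank or dimension is a fixed constant. Can some algorithm, SDP--based or not, find even a rough approximation of the solution in polynomial time?

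\subsection{Related Work}
For an incoherent $N\times N$ matrix of rank $r$ and a uniformly random set $\Omega$, problem (\ref{eq:nnm}) is tight with high probability once $|\Omega|$ is large enough \cite{CR09,CT10}, and it was recently shown that order $Nr\log N$ entries suffice \cite{Y26,H26}. For random $\Omega$, dual certificates also bound the distance from a nearly optimal point to $A$ \cite{CP10}, so approximate reconstruction is efficient. Similar certificates exist for generic universally rigid frameworks \cite{GT14}, but not for all uniquely localizable networks. The usual hardness results for graph realization \cite{Saxe79} and low--rank completion \cite{HMRW14} do not assume that the relaxation is tight.

The {\it semidefinite feasibility problem} (SDF) asks, for rational symmetric matrices $M_0,\ldots,M_m$, whether some $y\in\R^m$ satisfies
$$ M(y):=M_0+y_1M_1+\cdots+y_mM_m\succeq0 . $$
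In the Turing model, SDF is not known to lie in P or even in NP \cite{R97,PK97}. Tarasov and Vyalyi \cite{TV08} showed that it is at least as hard as PosSLP, the problem of deciding whether an integer given by an arithmetic circuit is positive. The comparison of sums of square roots reduces in turn to PosSLP \cite{ABKM09}.

It is known that nearly feasible points of an SDP can be very far from feasible ones \cite{St00}, and the parameter that governs this effect can be large for completion problems \cite{T17}. The same effect occurs in sum--of--squares relaxations \cite{OD17,RW17}. These results show that particular algorithms can fail, but they do not determine the complexity of reconstruction. The closest precedent for our result is the work of Etessami and Yannakakis \cite{EY10}, who showed that computing a point near an actual Nash equilibrium is PosSLP--hard.

\subsection{Our Contribution}
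We determine the complexity of reconstruction from a tight relaxation: it is that of SDF. From any instance of SDF we construct the following two objects in polynomial time.
\begin{enumerate}
\item A uniquely localizable network in $\R^3$ with four anchors and all edge lengths in $\{1,2\}$. A distinguished sensor lies within $1/10$ of $(1,0,0)$ if the instance is feasible, and within $1/10$ of $(-1,0,0)$ otherwise (Theorem \ref{thm:net}).
\item An instance of (\ref{eq:nnm}) with small integer data whose unique solution has rank $20$, and has coherence and condition number at most $18$. Any approximation of that solution with relative Frobenius error $1/50$ decides feasibility (Theorem \ref{thm:mat}).
\end{enumerate}
Conversely, an oracle for SDF solves all tight instances to any accuracy (Corollary \ref{cor:equiv}). Thus, in the worst case, neither tightness, nor fixed dimension, nor a coarse accuracy makes the problem easier than exact SDP in full generality. Our instances are highly structured, and we make no claim about random sampling or generic networks.

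The main difficulty is to keep the promise. If a network with rational data has a unique realization, then every real algebraic conjugate of that realization is the realization itself. Hence its coordinates generate a number field with exactly one real embedding, which must have odd degree. No coordinate can be $\sqrt2$, for instance. In particular, we cannot encode an inequality by a squared slack variable, and we cannot in general make the coordinates represent the solution of a given SDP. We therefore replace the semidefinite constraint by a rational approximation of the matrix sign function, and we prove that the resulting equations have a unique solution by an argument that a fixed level of the moment hierarchy can follow.

Several ingredients are borrowed. We use moment relaxations \cite{L01}, reweighting of pseudo--expectations (see, e.g., \cite{BKS17}), and the fact that sum--of--squares proofs can follow long algebraic derivations of bounded degree (cf.~\cite{B18}). Our approximation of the sign function is a version of the scaled Newton iteration, which is related to Zolotarev's rational functions \cite{BX08,NF16}. Adding vectors by means of braced parallelograms is classical in the theory of linkages \cite{K1876,KM02}.

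\subsection{Outline of the Paper}
Section \ref{sec:exact} introduces exact polynomial systems and shows that exactness survives a certain damping operation. Section \ref{sec:sdf} encodes SDF in a damped exact system, and Section \ref{sec:circle} converts that system into conditions on unit vectors. In Section \ref{sec:main} we realize those conditions by a network and by a partial matrix. We close with some open questions in Section \ref{sec:concl}.

\section{The Class of Exact Systems}\label{sec:exact}
Let $x=(x_1,\ldots,x_p)$ be real variables. We work with matrices whose entries are polynomials in $x$ with complex coefficients; vectors and scalars are special cases. For two such matrices, let $\ip AB=\re\tr(A^*B)$ and $|A|^2=\ip AA$. Both are real polynomials. The operator norm of a constant matrix is denoted by $|B|_\op$. Throughout, ``bounded'' degree or number means bounded by an absolute constant.

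\begin{defn}
A \emph{pseudo--expectation of level $d$} is a linear functional $L$ on the real polynomials of degree at most $2d$ such that $L(f^2)\ge0$ whenever $\deg f\le d$. We do not require $L(1)=1$. For matrices of degree at most $d$, put
$$ \ip AB_L=L(\ip AB),\qquad \|A\|=\ip AA_L^{1/2}, $$
and write $A\equiv B$ if $\|A-B\|=0$. We say that $L$ \emph{satisfies} a system of equations $g_j=0$ if $g_j\equiv0$ for all $j$. The system is \emph{exact at level $d$} if it has a real solution $x^\circ$ such that $x\equiv x^\circ$ for every $L$ of level $d$ that satisfies it.
\end{defn}
The form $\ip\cdot\cdot_L$ is positive semidefinite, so the Cauchy--Schwarz and triangle inequalities hold. Moreover, $\|AB\|$ and $\|BA\|$ are at most $|B|_\op\|A\|$ when $B$ is constant. Evaluation at a point is a pseudo--expectation of every level, and hence an exact system has only one real solution.

\begin{exam}
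The equation $x^3=2$ is exact at level $3$. Indeed, let $\gamma=2^{1/3}$. If $x^3\equiv2$, then
$$ 0=\ip{x-\gamma}{x^3-2}_L=\|(x-\gamma)(x+\gamma/2)\|^2+\tfrac34\gamma^2\|x-\gamma\|^2 . $$
\end{exam}

The following rules will be used repeatedly. The first does not raise the level, so it can be applied any number of times in an induction.

\begin{prop}\label{prop:rules}
\begin{enumerate}
\item[(a)] If $L$ has level $d$, $A\equiv0$ and $\deg A+2\deg E\le d$, then $AE\equiv0$ and $EA\equiv0$.
\item[(b)] Consider a system of equations of degree at most $d$. Suppose that $\|A\|\le\beta\|1\|$ for every $L$ of level $d$ that satisfies it. Then $\|AE\|\le\beta\|E\|$ and $\|EA\|\le\beta\|E\|$ for every $L$ of level $d+2e$ that satisfies it and every $E$ of degree at most $e$.
\end{enumerate}
\end{prop}
\begin{proof}
For (a) it suffices to treat real scalars $f\equiv0$ and $q$. In that case $\|fq\|^2=\ip f{fq^2}_L=0$ by Cauchy--Schwarz.

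For (b), let $q$ be a real polynomial of degree at most $e$. The functional $f\mapsto L(q^2f)$ has level $d$, and it satisfies the system by (a). Hence $L(q^2|A|^2)\le\beta^2L(q^2)$. Summing over the real and imaginary parts $q$ of the entries of $E$ gives $L(|A|^2|E|^2)\le\beta^2\|E\|^2$. By Lagrange's identity, both $|A|^2|E|^2-|AE|^2$ and $|A|^2|E|^2-|EA|^2$ are sums of squares.
\end{proof}

\subsection{Exactness under Damping}
We shall eventually represent each unknown by a coordinate of a unit vector. To do so without taking square roots, we modify the equations. For a polynomial map $F:\R^p\to\R^p$ of degree at most $3$ and a number $\theta\ge0$, define the {\it damped system}
$$ \mathcal S_\theta:\qquad g_j^\theta:=x_j\left(1+\theta^2F_j(x)^2\right)-F_j(x)=0\qquad\mbox{for }j=1,\ldots,p . $$
It has degree at most $7$, and $\mathcal S_0$ is the fixed point equation $x=F(x)$. If $L$ satisfies $\mathcal S_\theta$, then $\ip{x_j}{g_j^\theta}_L=0$, so that $\ip{x_j}{F_j}_L=\|x_j\|^2+\theta^2\|x_jF_j\|^2$. Consequently,
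\begin{equation}\label{eq:damp}
\|x_j\|^2\le\ip{x_j}{F_j}_L\qquad\mbox{and}\qquad\|x_j\|\le\|F_j\| .
\end{equation}

\begin{prop}\label{prop:stable}
Let $d\ge7$, and suppose that
\begin{enumerate}
\item[(i)] for some $\beta$, we have $\|x\|\le\beta\|1\|$ whenever $\theta\ge0$ and $L$ is a pseudo--expectation of level $d$ that satisfies $\mathcal S_\theta$;
\item[(ii)] $\mathcal S_0$ is exact at level $d$, with solution $x^\circ$;
\item[(iii)] the Jacobian of $x-F(x)$ at $x^\circ$ is non--singular.
\end{enumerate}
Then $\mathcal S_\theta$ is exact at level $3d+12$ for all sufficiently small $\theta>0$, and its solution tends to $x^\circ$ as $\theta\to0$.
\end{prop}
\begin{proof}
By the implicit function theorem, $\mathcal S_\theta$ has a solution $x^\theta$ with $x^\theta\to x^\circ$. We claim that there are numbers $\sigma(\theta)\to0$ such that
\begin{equation}\label{eq:near}
\|x-x^\theta\|\le\sigma(\theta)\|1\|
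\end{equation}
for every $L$ of level $3d$ that satisfies $\mathcal S_\theta$. If $L(1)=0$, this follows from (i). Otherwise, scale so that $L(1)=1$. By (i) and Proposition \ref{prop:rules}(b), a monomial of degree $e\le d$ has seminorm at most $\beta^e$. Thus the restrictions of these functionals to degree $2d$ form a bounded set. Any limit point as $\theta\to0$ is a pseudo--expectation of level $d$ that satisfies $\mathcal S_0$, and so it has $x\equiv x^\circ$ by (ii). This proves the claim.

Now let $L$ have level $3d+12$ and satisfy $\mathcal S_\theta$, and put $w=x-x^\theta$. By (\ref{eq:near}) and Proposition \ref{prop:rules}(b), a monomial in $w$ of degree $e\in\{2,\ldots,7\}$ has seminorm at most $\sigma(\theta)^{e-1}\|w\|$. Expand $g^\theta=\mathcal J_\theta w+h_\theta(w)$, where $h_\theta$ consists of such monomials. As $\theta\to0$, the matrix $\mathcal J_\theta^{-1}$ and the coefficients of $h_\theta$ stay bounded. Since $w\equiv-\mathcal J_\theta^{-1}h_\theta(w)$, we obtain $\|w\|\le C\sigma(\theta)\|w\|$ for small $\theta$, with $C$ independent of $\theta$ and $L$. Hence $w\equiv0$ once $C\sigma(\theta)<1$.
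\end{proof}

To make ``sufficiently small'' effective, we use the constants
$$ \epsilon_j=2^{-2^j}\qquad\mbox{for }j=0,1,2,\ldots, $$
which are defined by the short equations $2\epsilon_0=1$ and $\epsilon_{j+1}=\epsilon_j^2$. We also need the following known result. It is obtained by combining the degree and bit size bounds for quantifier elimination \cite[Theorem 14.16]{BPR06} with Cauchy's bound on the roots of a polynomial.

\begin{prop}\label{prop:qe}
For every $b$ there is a constant $c$ with the following property. Suppose that a subset of $\R$ is defined by a prenex formula of bit length at most $s$, where $s\ge2$, with at most $b$ blocks of quantifiers and with integer polynomials of degree at most $b$. Then each non--zero boundary point of the set has absolute value between $\epsilon_{s^c}$ and $1/\epsilon_{s^c}$.
\end{prop}

\section{Encoding Semidefinite Feasibility in an Exact System}\label{sec:sdf}
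Our polynomials will have doubly exponential coefficients, which are given symbolically. Call a polynomial in $x$ {\it tame} if it is presented as $P(x,\epsilon)/P'(\epsilon)$, where $P$ and $P'$ are integer polynomials of bounded degree with polynomially bounded coefficients, and $\epsilon$ stands for a bounded number of the constants $\epsilon_j$, with polynomially bounded indices. The goal of this section is the following:

\begin{thm}\label{thm:sys}
Given an instance of SDF, one can construct in polynomial time a map $F$ of degree at most $3$ with tame components, a tame affine function $\omega$, and a polynomially bounded integer $q$ such that, for $\theta=\epsilon_q$, the system $\mathcal S_\theta$ is exact at level $102$. Its solution $x^\theta$ satisfies $|\omega(x^\theta)|\le1/20$ if the instance is feasible, and $\omega(x^\theta)\ge20$ otherwise.
\end{thm}

\subsection{The Construction}
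We may assume that $m\ge1$ and that $M_0,\ldots,M_m$ are $n\times n$ matrices with entries in $\{0,\pm1,\pm2\}$. To arrange this, clear denominators, write the coefficients in binary, and introduce new variables for the numbers $2^j$ and $2^jy_l$. Each of the linear equations that define them becomes two $1\times1$ diagonal blocks.

Next, we compute polynomially bounded integers $r\ge3$ and $a\ge m+n+10$ such that $R=1/\epsilon_r$ and $\eta=\epsilon_a$ have the following properties (cf.~\cite{PK97}):
\begin{itemize}
\item[(F)] if the instance is feasible, then $M(y)\succeq0$ for some $y$ with $|y|\le R$;
\item[(I)] if it is infeasible, then $\lambda_{\min}(M(y))\le-\eta R^4$ for all $y$ with $|y|\le R^2$.
\end{itemize}
For (F), apply Proposition \ref{prop:qe} to the set of squared norms of feasible points. For (I), apply it to the set of all $\gamma$ such that $M(y)+\gamma I\succeq0$ for some $|y|\le R^2$. In the infeasible case, this set is a closed half--line with a positive endpoint. In both formulas, positive semidefiniteness is expressed by the existence of a Gram factor, and $R$ is defined by repeated squaring.

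Let $t=\eta^2$ and $k=2a+7$, and define
$$ (t_0,t_1,\ldots,t_k)=(\epsilon_{a+1},\epsilon_a,\ldots,\epsilon_1,\epsilon_0,1-\epsilon_1,\ldots,1-\epsilon_{a+6}),\qquad \ell_j=\frac{2t_j}{1+t_j^2}. $$
Then we have
\begin{equation}\label{eq:t}
t_0=t,\qquad t_k=1-t^{32},\qquad t_0t_1\cdots t_{k-1}\ge t^2,\qquad t_{j+1}^2\le\ell_j .
\end{equation}
The product bound holds because $\epsilon_0\cdots\epsilon_{a+1}=2t^2$ and $\prod_{j\ge1}(1-\epsilon_j)\ge1/2$. The last inequality holds because $t_{j+1}^2=t_j\le\ell_j$ for $j\le a$, while $t_{j+1}=t_j(2-t_j)\le\ell_j\le1$ for $j>a$.

Finally, consider the $2n\times2n$ matrices
$$ H(y)=\begin{bmatrix}M(y)&tI\\ tI&-M(y)\end{bmatrix}=H_0+\sum_{l=1}^my_lH_l,\qquad J=\diag(I,-I), $$
and $K=\diag(M(y),M(y))$. Note that $H(y)^2=K^2+t^2I$, and that $|H_l|\le4n$ for $0\le l\le m$.

\medskip
\noindent{\underline{\sc The System $x=F(x)$}}

\smallskip
\noindent The unknowns are $y\in\R^m$ and the real and imaginary parts of complex $2n\times2n$ matrices $W_0,\ldots,W_{k-1}$, $\Gamma_1,\ldots,\Gamma_k$ and $G_1,\ldots,G_{k-1}$. Put $\Gamma_0=G_k=I$, and introduce the abbreviations
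$$ X_0=tH(y),\quad X_{j+1}=-\ii(W_j-W_j^*),\quad Z_{j+1}=W_j+W_j^*-I,\quad Y=X_k . $$
These matrices are Hermitian and affine in the unknowns. The equations are
\begin{align}
W_j&=I+\ii t_j^{-1}X_jW_j &&\mbox{for }0\le j<k,\label{eq:W}\\
\Gamma_{j+1}&=(t_jI+\ii X_j)\Gamma_j &&\mbox{for }0\le j<k,\label{eq:Gam}\\
G_j&=Z_j(I+Z_{j+1})G_{j+1} &&\mbox{for }1\le j<k,\label{eq:G}\\
y_l&=-\eta^{-1}\ip{H_l}{Y-J} &&\mbox{for }1\le l\le m.\label{eq:y}
\end{align}
The output is $\omega=R^{-3}\eta^{-1}\ip{H_0}{Y-J}$.

\medskip
All these polynomials are tame. For each fixed $y$, equations (\ref{eq:W})--(\ref{eq:G}) have a unique solution, which depends smoothly on $y$. It satisfies $|W_j|_\op\le1$ and
\begin{equation}\label{eq:iter}
X_{j+1}=2t_jX_j(t_j^2I+X_j^2)^{-1},\qquad |X_{j+1}|_\op\le1 .
\end{equation}
The right--hand side of (\ref{eq:y}) is thus a bounded continuous function of $y$. By Brouwer's theorem, the system has a solution $x^\circ$. We mark values at $x^\circ$ by the superscript $\circ$, and we write $\delta A=A-A^\circ$.

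The idea behind the construction is that (\ref{eq:iter}) makes $Y$ extremely close to the matrix sign of $H(y)$. If the two were equal, then (\ref{eq:y}) would say that $y$ minimizes $\Psi(y)+\eta|y|^2/2$, where
$$ \Psi(y)=\|H(y)\|_*-\ip{H(y)}J=2\sum_{\lambda}\left(\sqrt{\lambda^2+t^2}-\lambda\right)\ge0 $$
and $\lambda$ runs over the eigenvalues of $M(y)$. The function $\Psi$ penalizes negative eigenvalues. The unknowns $\Gamma_j$ and $G_j$ do not affect $y$. They give names to certain long products, so that the degree of our arguments stays bounded.

\subsection{A Priori Bounds}
Let $\kappa=1+\sqrt{2n}$.

\begin{prop}\label{prop:apriori}
Hypothesis (i) of Proposition \ref{prop:stable} holds with $d=30$. Moreover, if $L$ has level $30$ and satisfies $\mathcal S_\theta$ for some $\theta\ge0$, then $\|X_0\|\le\|1\|/2$, and every matrix $E$ of degree at most $4$ satisfies
\begin{equation}\label{eq:B}
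\|X_0E\|\le\|E\|,\quad\|X_jE\|\le\sqrt{2n}\,\|E\|\ \ (1\le j\le k),\quad\|E\Gamma_k\|\le\kappa^{k+1}\|E\| .
\end{equation}
\end{prop}
\begin{proof}
We begin at level $7$. Since $X_j$ is Hermitian, $\ip{W_j}{\ii X_jW_j}$ is the zero polynomial. Thus (\ref{eq:damp}) gives $\|W_j\|^2\le\ip{W_j}I_L$, and so
$$ \|Z_{j+1}\|^2+\|X_{j+1}\|^2=\|2W_j-I\|^2\le2n\|1\|^2 . $$
Using (\ref{eq:damp}) again, we get $\|y_l\|\le8n\sqrt{2n}\,\eta^{-1}\|1\|$. It follows that $\|X_0\|\le50mn^3\eta\|1\|\le\|1\|/2$.

At level $11$, Proposition \ref{prop:rules}(b) and (\ref{eq:damp}) yield $\|\Gamma_{j+1}\|\le\kappa\|\Gamma_j\|$ and $\|G_j\|\le\kappa^2\|G_{j+1}\|$ for all $j$. Hence all the unknowns are bounded independently of $\theta$, and $\|\Gamma_k\|\le\kappa^{k+1}\|1\|$. One more application of Proposition \ref{prop:rules}(b) gives (\ref{eq:B}) at level $19$, and therefore at level $30$.
\end{proof}

\subsection{Approximate Monotonicity}
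The matrix sign function is monotone, because it is the gradient of the nuclear norm. The next proposition shows that a pseudo--expectation of fixed level sees this property of our approximation, up to a small quadratic error.

\begin{prop}\label{prop:mono}
Let $L$ have level $30$ and satisfy equations (\ref{eq:W})--(\ref{eq:G}) and the bounds (\ref{eq:B}). Then
\begin{align}
\|YE\|&\ge t_k^2\|E\|\qquad\mbox{whenever }\deg E\le1,\label{eq:sign}\\
\|\delta W_j\|&\le2^kt^{-2}\|\delta X_0\|\qquad\mbox{for }0\le j<k,\label{eq:lip}\\
\ip{\delta X_0}{\delta Y}_L&\ge-t^2\|\delta X_0\|^2.\label{eq:mono}
\end{align}
\end{prop}
\begin{proof}
Every congruence below involves polynomials of degree at most $15$, so Proposition \ref{prop:rules}(a) allows us to multiply congruences freely.

\medskip
\noindent{\it\underline{Step 1}: Algebraic identities.} Let $T_j=I-\ii X_j/t_j$ and
$$ D_j=t_j^2I+X_j^2=t_j^2T_j^*T_j=t_j^2T_jT_j^* . $$
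For any $E$, we have
\begin{equation}\label{eq:cancel}
\|T_jE\|^2=\|T_j^*E\|^2=\|E\|^2+t_j^{-2}\|X_jE\|^2\ge\|E\|^2 .
\end{equation}
Hence a left factor $T_j$, $T_j^*$ or $D_j$ can be cancelled from a congruence.

Equation (\ref{eq:W}) says that $T_jW_j\equiv I$. Then $T_j(W_jT_j-I)\equiv0$, so $W_jT_j\equiv I$ and $T_j^*W_j^*\equiv I$. Suppose that an affine matrix $E$ commutes with $X_j$ modulo $\equiv$. Then $T_j(EW_j-W_jE)\equiv0$ and $T_j^*(EW_j^*-W_j^*E)\equiv0$, so $E$ commutes with $X_{j+1}$ and $Z_{j+1}$. By induction, all the $X_j$ commute with one another. Also, $Z_{j+1}$ commutes with $X_j$, and therefore with $X_{j+1}$.

From $D_jW_j\equiv t_j^2T_j^*$ and $D_jW_j^*\equiv t_j^2T_j$ we obtain
\begin{equation}\label{eq:DX}
D_jX_{j+1}\equiv2t_jX_j,\qquad D_j(I+Z_{j+1})\equiv2t_j^2I .
\end{equation}
Put $P_j=X_j^2-t_j^4I$. We claim that
\begin{align}
X_{j+1}^2+Z_{j+1}^2&\equiv I,\label{eq:circ}\\
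P_{j+1}&\equiv c_j(I+Z_{j+1})P_j(I-X_j^2)(I+Z_{j+1})+b_jI,\label{eq:landen}
\end{align}
where $c_j=\ell_j^2/(4t_j^4)$ and $b_j=\ell_j^2-t_{j+1}^4$. Indeed, after multiplication by $D_j^2$ and use of (\ref{eq:DX}), these reduce to the scalar identities
\begin{align*}
4t_j^2\lambda^2+(t_j^2-\lambda^2)^2&=(t_j^2+\lambda^2)^2,\\
(1+t_j^2)^2\lambda^2-(t_j^2+\lambda^2)^2&=(\lambda^2-t_j^4)(1-\lambda^2).
\end{align*}
Note that $b_j\ge0$ by (\ref{eq:t}).

\medskip
\noindent{\it\underline{Step 2}: Proof of (\ref{eq:sign}).} Fix $E$ of degree at most $1$, and let $\pi_j=\ip{G_jE}{P_jG_jE}_L$ for $1\le j\le k$. We have $P_0(I-X_0^2)=t^2K(I-X_0^2)K$. The matrix $V=K(I+Z_1)G_1E$ has degree at most $4$, so (\ref{eq:landen}) and (\ref{eq:B}) give
$$ \pi_1=c_0t^2\left(\|V\|^2-\|X_0V\|^2\right)+b_0\|G_1E\|^2\ge0 . $$
For $j\ge1$, we have $P_j(I-X_j^2)\equiv Z_jP_jZ_j$ by (\ref{eq:circ}). Hence (\ref{eq:landen}) and (\ref{eq:G}) give
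$$ \pi_{j+1}=c_j\pi_j+b_j\|G_{j+1}E\|^2 . $$
Thus $\pi_k\ge0$, which is (\ref{eq:sign}). Together with (\ref{eq:circ}) and $1-t_k^4\le4t^{32}$, this yields
\begin{equation}\label{eq:Z}
\|Z_kE\|\le2t^{16}\|E\|\qquad\mbox{and}\qquad|Z_k^\circ|_\op\le2t^{16}.
\end{equation}
The second bound is the first one applied to evaluation at $x^\circ$, which satisfies (\ref{eq:B}) by Proposition \ref{prop:apriori}.

\medskip
\noindent{\it\underline{Step 3}: Lipschitz bounds.} Let $\sigma=\|\delta X_0\|$ and $\Lambda=2^kt^{-2}$. Since $T_j\,\delta W_j\equiv\ii t_j^{-1}(\delta X_j)W_j^\circ$, inequality (\ref{eq:cancel}) gives $\|\delta W_j\|\le\|\delta X_j\|/t_j$. Both $\|\delta X_{j+1}\|$ and $\|\delta Z_{j+1}\|$ are at most $2\|\delta W_j\|$. By (\ref{eq:t}), all the seminorms $\|\delta W_j\|$, $\|\delta X_j\|$ and $\|\delta Z_j\|$ are therefore at most $\Lambda\sigma$. In particular, (\ref{eq:lip}) holds.

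By (\ref{eq:circ}) we have $\delta(Y^2)\equiv-Z_k\,\delta Z_k-(\delta Z_k)Z_k^\circ$, so (\ref{eq:Z}) gives
\begin{equation}\label{eq:Y2}
\|\delta(Y^2)\|\le4t^{16}\Lambda\sigma=2^{k+2}t^{14}\sigma .
\end{equation}
Next, $\delta\Gamma_{j+1}\equiv(t_jI+\ii X_j)\delta\Gamma_j+\ii(\delta X_j)\Gamma_j^\circ$ and $|\Gamma_j^\circ|_\op\le\kappa^j$. Hence $\|\delta\Gamma_{j+1}\|\le\kappa\|\delta\Gamma_j\|+\kappa^j\Lambda\sigma$, and so $\|\delta\Gamma_k\|\le k\kappa^k\Lambda\sigma$. Put
$$ Q=\tau^{-1}\Gamma_k^*\Gamma_k,\qquad\mbox{where }\tau=\prod_{j<k}2t_j\ge2^kt^2 . $$
From $\tau\,\delta Q=(\delta\Gamma_k)^*\Gamma_k+(\Gamma_k^\circ)^*\delta\Gamma_k$ and (\ref{eq:B}), we get
\begin{equation}\label{eq:Q}
\|\delta Q\|\le2k\kappa^{2k+1}t^{-4}\sigma .
\end{equation}

\medskip
\noindent{\it\underline{Step 4}: Proof of (\ref{eq:mono}).} By (\ref{eq:Gam}) and (\ref{eq:DX}), we have $\Gamma_{j+1}^*X_{j+1}\Gamma_{j+1}\equiv2t_j\Gamma_j^*X_j\Gamma_j$. Since $Y$ commutes with every $X_j$, it commutes with every $\Gamma_j$ by induction. It follows that $QY\equiv X_0$, and likewise $Q^\circ Y^\circ=X_0^\circ$. For Hermitian matrices, direct expansion gives the identity
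$$ 2\ip{QY-Q^\circ Y^\circ}{\delta Y}=\tr\left((Q+Q^\circ)(\delta Y)^2\right)+\ip{\delta Q}{\delta(Y^2)} . $$
The trace equals $\tau^{-1}(|\Gamma_k\,\delta Y|^2+|\Gamma_k^\circ\,\delta Y|^2)$, which is a sum of squares. Applying $L$ and using (\ref{eq:Y2}) and (\ref{eq:Q}), we conclude that
$$ \ip{\delta X_0}{\delta Y}_L\ge-k2^{k+2}\kappa^{2k+1}t^{10}\sigma^2 . $$
Finally, $k2^{k+2}\kappa^{2k+1}\le2^{2^{a+4}}=t^{-8}$, because $k=2a+7$, $\kappa\le2^a$ and $a\ge10$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sys}}
We first verify hypotheses (ii) and (iii) of Proposition \ref{prop:stable} with $d=30$. Note that
\begin{equation}\label{eq:dy}
\|\delta X_0\|\le4n\sqrt m\,t\|\delta y\|\le\|\delta y\|,\qquad\ip{\delta X_0}{\delta Y}=t\sum_l\delta y_l\ip{H_l}{\delta Y}.
\end{equation}

\noindent{\it Exactness.} Let $L$ have level $30$ and satisfy $\mathcal S_0$. By (\ref{eq:y}) and (\ref{eq:dy}), we have $\ip{\delta X_0}{\delta Y}_L=-t\eta\|\delta y\|^2$. Propositions \ref{prop:apriori} and \ref{prop:mono} then give $t\eta\|\delta y\|^2\le t^2\|\delta y\|^2$. As $t<\eta$, we obtain $\delta y\equiv0$. Now $\delta W_j\equiv0$ by (\ref{eq:lip}), and $\delta\Gamma_j\equiv0$ and $\delta G_j\equiv0$ follow by induction.

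\medskip
\noindent{\it Non--singularity.} The Jacobian of (\ref{eq:W})--(\ref{eq:G}) with respect to the matrix unknowns is block triangular. Its diagonal blocks are the maps $E\mapsto T_j^\circ E$ and identity maps, so it is invertible. It therefore suffices to show that the map $f$ with components
$$ f_l(y)=y_l+\eta^{-1}\ip{H_l}{Y(y)-J} $$
has a non--singular derivative at $y^\circ$, where $Y(y)$ is given by (\ref{eq:iter}). For $y$ near $y^\circ$ we have $|X_0|\le1$. Hence evaluation at the corresponding solution of (\ref{eq:W})--(\ref{eq:G}) satisfies (\ref{eq:B}). By (\ref{eq:mono}) and (\ref{eq:dy}),
$$ \ip{f(y)-f(y^\circ)}{\delta y}=|\delta y|^2+(t\eta)^{-1}\ip{\delta X_0}{\delta Y}\ge(1-\eta)|\delta y|^2 , $$
which proves (iii).

\medskip
\noindent{\it The output.} Let $v=R^3\omega(x^\circ)$. By (\ref{eq:y}), every $y\in\R^m$ satisfies
\begin{equation}\label{eq:v}
\ip{H(y)}{Y^\circ-J}=\eta\left(v-\ip y{y^\circ}\right).
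\end{equation}
By (\ref{eq:iter}), the matrix $Y^\circ$ is obtained from $H(y^\circ)$ by applying a sign--preserving function to the eigenvalues. By (\ref{eq:sign}), its eigenvalues have absolute value at least $1-2t^{32}$. Since $\|H(y^\circ)\|_*\le\sqrt{2n}/t$, we get $\ip{H(y^\circ)}{Y^\circ}\ge\|H(y^\circ)\|_*-\eta$. Taking $y=y^\circ$ in (\ref{eq:v}) gives
\begin{equation}\label{eq:low}
v\ge|y^\circ|^2+\eta^{-1}\Psi(y^\circ)-1 .
\end{equation}

Suppose that the instance is infeasible. By (I), either $|y^\circ|>R^2$ or $\Psi(y^\circ)\ge4\eta R^4$. In both cases $v\ge R^4-1$. As $R\ge256$, we have $\omega(x^\circ)\ge100$.

Suppose that it is feasible, and take $y$ as in (F). Since $|Y^\circ|_\op\le1$, the left--hand side of (\ref{eq:v}) is at most $\Psi(y)\le2nt\le\eta$. Using (\ref{eq:low}), we obtain
$$ -1\le v\le1+R|y^\circ|\le1+\tfrac12(R^2+v+1) . $$
Hence $|v|\le R^2+3$ and $|\omega(x^\circ)|\le1/100$.

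\medskip
\noindent{\it The choice of $\theta$.} Consider the set of all $\theta>0$ such that $\mathcal S_\theta$ is exact at level $102$ and its solution satisfies $|\omega(x^\theta)-\omega(x^\circ)|\le1/100$. By Proposition \ref{prop:stable}, it contains an interval $(0,\theta_0)$. It is defined by a formula of polynomial length and bounded degree with two blocks of quantifiers. The existential block ranges over the constants in $F$ and $\omega$, a solution of $\mathcal S_0$, and a solution of $\mathcal S_\theta$. The universal block ranges over the polynomially many moments of $L$ and a Gram factor of its moment matrix. By Proposition \ref{prop:qe}, we can compute a polynomially bounded $q$ such that the set has no boundary point in $(0,\epsilon_q]$. It therefore contains $\epsilon_q$. \qed

\section{From Exact Systems to Unit Vectors}\label{sec:circle}
We now pass to variables $u=(u_1,u_2,\ldots)$ that range over the unit circle of $\C$. A {\it term} is an expression $\mu=\ii^eu^\alpha$, where $e$ is an integer and $\alpha$ is an integer vector. Its degree is $\sum_j|\alpha_j|$, and its conjugate is $\bar\mu=\mu^{-1}$. Conjugation extends real--linearly to Laurent polynomials. A {\it short relation} is an expression
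\begin{equation}\label{eq:short}
(\mu+\bar\mu)(1+\zeta)(1+\zeta')-2\ii\zeta+2\ii\zeta',
\end{equation}
where $\mu,\zeta,\zeta'$ are terms. It is a sum of ten terms, eight with coefficient $1$ and two with coefficient $2$.

\begin{defn}
Let $\mathcal R$ be a set of short relations of degree at most $\Delta$. A \emph{representation} of $\mathcal R$ assigns a unit vector $[\mu]$ in some Euclidean space to each term of degree at most $3\Delta$, in such a way that
\begin{enumerate}
\item[(a)] $[-\mu]=-[\mu]$, so that $[\,\cdot\,]$ extends real--linearly to Laurent polynomials;
\item[(b)] $\ip{[\mu]}{[\mu z]}=\ip{[1]}{[z]}$ for all terms $\mu,z$ with $\deg\mu+\deg z\le3\Delta$;
\item[(c)] $[\rho]=0$ for all $\rho\in\mathcal R$.
\end{enumerate}
\end{defn}
Taking $\mu=z=\ii$ in (b) shows that $[1]$ and $[\ii]$ are orthogonal. Thus the vectors $[c]=(\re c)[1]+(\im c)[\ii]$, for $c\in\C$, form an isometric copy of $\C$.

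\begin{thm}\label{thm:circle}
There is an absolute constant $\Delta$ with the following property. Given an instance of SDF, one can construct in polynomial time a set $\mathcal R$ of short relations of degree at most $\Delta$, with a distinguished variable $u_0$, such that:
\begin{enumerate}
\item the relations vanish at a point $u^\circ$ whose coordinates have modulus $1$;
\item every representation of $\mathcal R$ satisfies $[\mu]=[\mu^\circ]$ for all terms $\mu$ of degree at most $3\Delta$, where $\mu^\circ\in\C$ is the value of $\mu$ at $u^\circ$;
\item $|u_0^\circ-1|\le1/10$ if the instance is feasible, and $|u_0^\circ+1|\le1/10$ otherwise.
\end{enumerate}
\end{thm}
\begin{proof}
Take $F$, $\omega$, $\theta$ and $x^\theta$ from Theorem \ref{thm:sys}. For real $s$, let $\cay(s)=(1+\ii s)/(1-\ii s)$. Introduce variables with the following intended values:
$$ w_j^\circ=\cay(\epsilon_j),\qquad u_j^\circ=\cay(\theta F_j(x^\theta))\ \ (1\le j\le p),\qquad u_0^\circ=\cay(\omega(x^\theta)). $$
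There is one $w_j$ for each $j$ up to the largest index of a constant that occurs. Statement 3 follows from Theorem \ref{thm:sys}, since $|\cay(s)-1|\le2|s|$ and $|\cay(s)+1|\le2/|s|$.

Let $\xi_j=(u_j-u_j^{-1})/(4\ii\theta)$. Then $\bar\xi_j=\xi_j$, and $\xi_j^\circ=x_j^\theta$ because $x^\theta$ solves the damped system. Writing $\rho(z,\phi)=(1-\ii\phi)z-(1+\ii\phi)$, we see that the Laurent polynomials
\begin{equation}\label{eq:long}
\rho(w_0,1/2),\qquad\rho(w_{j+1},\epsilon_j^2),\qquad\rho(u_j,\theta F_j(\xi)),\qquad\rho(u_0,\omega(\xi))
\end{equation}
vanish at the intended point.

In each polynomial $\rho$ of (\ref{eq:long}), replace every constant $\epsilon_j$ that occurs (including $\theta$) by $\ii(1-w_j)/(1+w_j)$, and clear denominators. By tameness, the result $\hat\rho$ is a sum of polynomially many terms of bounded degree, with repetitions allowed. If the newly inserted variables $w_j$ are set to $w_j^\circ$, then $\hat\rho$ becomes a non--zero constant multiple of $\rho$.

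Now, for each $f\in\{\hat\rho,\ii\hat\rho\}$, write $f=\mu_1+\cdots+\mu_h$ and put $s_l=\sum_{j\le l}(\mu_j+\bar\mu_j)$. Let $\zeta_0=\zeta_h=1$, and introduce new variables $\zeta_1,\ldots,\zeta_{h-1}$ with $\zeta_l^\circ=\cay(s_l^\circ)$. Include in $\mathcal R$ the relations (\ref{eq:short}) with
$$ (\mu,\zeta,\zeta')=(\mu_l,\zeta_{l-1},\zeta_l)\qquad\mbox{for }l=1,\ldots,h . $$
If $\zeta=\cay(s)$ and $\zeta'=\cay(s')$, then $(s'-s)(1+\zeta)(1+\zeta')=2\ii(\zeta-\zeta')$. Since $s_0^\circ=s_h^\circ=0$, this proves statement 1.

To prove statement 2, fix a representation, and let $\mathcal L(f)=\ip{[1]}{[f]}$. By (b),
\begin{equation}\label{eq:toep}
\ip{[f]}{[g]}=\mathcal L(\bar fg)\qquad\mbox{whenever }\deg f,\deg g\le\Delta .
\end{equation}
Write $f\sim g$ if $[f]=[g]$. If $f\sim0$ and $\deg f+2\deg g\le\Delta$, then $|[fg]|^2=\ip{[f]}{[fg\bar g]}=0$, so $fg\sim0$. All the Laurent polynomials in the next three paragraphs have bounded degree, and we choose $\Delta\ge102$ so large that this rule applies to them.

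First, we show by induction that $(1-\ii s_l)(1+\zeta_l)\sim2$. This is clear for $l=0$. If it holds for $l-1$, then multiplying the $l$--th relation by $1-\ii s_{l-1}$ gives
$$ 2(\mu_l+\bar\mu_l)(1+\zeta_l)-4\ii+2\ii(1-\ii s_{l-1})(1+\zeta_l)\sim0 , $$
which is the claim for $l$ multiplied by $2\ii$. For $l=h$ we obtain $f+\bar f=s_h\sim0$. As this holds for both $f=\hat\rho$ and $f=\ii\hat\rho$, we have $\hat\rho\sim0$. It follows successively that $w_0\sim w_0^\circ$, $w_1\sim w_1^\circ$, and so on. Hence $\rho\sim0$ for every $\rho$ in (\ref{eq:long}).

Next, with $\phi=\theta F_j(\xi)$, we have the identity
$$ 4\ii\theta\,g_j^\theta(\xi)=\left((1+\ii\phi)+u_j^{-1}(1-\ii\phi)\right)\rho(u_j,\phi), $$
so $g_j^\theta(\xi)\sim0$. By (\ref{eq:toep}), the functional $f\mapsto\mathcal L(f(\xi))$ is therefore a pseudo--expectation of level $102$ that satisfies $\mathcal S_\theta$. Exactness gives $\xi_j\sim x_j^\theta$.

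Substituting this into (\ref{eq:long}), we get $u_j\sim u_j^\circ$ for $0\le j\le p$. If $z\sim z^\circ$ for a variable $z$, then also $z^{-1}\sim(z^\circ)^{-1}$. Hence $s_l\sim s_l^\circ$, and so $\zeta_l\sim\zeta_l^\circ$. We have shown that $z\sim z^\circ$ for every term $z$ of degree at most one.

Finally, we induct on the degree, up to $3\Delta$. A term of positive degree can be written as $\mu z$, where $\mu$ has degree one less and $\deg z=1$. By (b), the unit vector $[\mu z]$ has inner products $\mathcal L(z)=\re z^\circ$ and $\mathcal L(-\ii z)=\im z^\circ$ with the orthonormal vectors $[\mu]=[\mu^\circ]$ and $[\ii\mu]=[\ii\mu^\circ]$. Since $|z^\circ|=1$, it equals $[\mu^\circ z^\circ]$.
\end{proof}

\section{The Complexity of Reconstruction}\label{sec:main}
It remains to impose the conditions of a representation by distances, and then by matrix entries. In both cases, the auxiliary objects that we add must themselves be uniquely determined.

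\subsection{Uniquely Localizable Networks}
\begin{thm}\label{thm:net}
Given an instance of SDF, one can construct in polynomial time a connected, uniquely localizable network in $\R^3$ with anchors $0,e_1,e_2,e_3$ and all edge lengths in $\{1,2\}$. All its nodes lie within distance $160$ of the origin. A distinguished sensor lies within $1/10$ of $e_1$ if the instance is feasible, and within $1/10$ of $-e_1$ otherwise.
\end{thm}

The proof uses a standard linkage construction. By a {\it vector system} we mean a set of homogeneous integer linear equations among finitely many unit vectors, three of which are fixed to be $e_1,e_2,e_3$. The {\it weight} of an equation is the sum of the absolute values of its coefficients.

\begin{prop}\label{prop:link}
Given a vector system whose equations have weight at most $78$, one can construct in polynomial time a connected network with anchors $0,e_1,e_2,e_3$ and edge lengths in $\{1,2\}$, whose realizations in $\R^h$ correspond bijectively to the solutions of the system in $\R^h$, for every $h\ge3$. Each unit vector is the position of a node, and all nodes have norm at most $160$.
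\end{prop}
\begin{proof}
A {\it rod} $PQ$ consists of an edge $PQ$ of length $2$ and a node at distance $1$ from both ends, which is necessarily the midpoint. Represent each unit vector $v$ by a rod that starts at the origin and has midpoint $v$.

Given rods $PQ$ and $PS$, we may add a node $T$, rods $QT$ and $ST$, and an edge of length $2$ between the midpoints of $PQ$ and $ST$. Then $S-P$ and $T-Q$ have norm $2$, and so does their average. This forces $T=Q+S-P$. Conversely, that position satisfies all the new constraints.

Given a list $v_1,\ldots,v_s$ of unit vectors, we can thus construct nodes $P_{j,l}=2(v_j+\cdots+v_l)$ by induction on $l-j$. We take $P=P_{j+1,l-1}$, $Q=P_{j,l-1}$ and $S=P_{j+1,l}$, where an empty sum is the origin. Now write each equation as an equality between the sums of two lists, and append $e_1,e_2$ to both. Each list then has between $2$ and $80$ members. Construct the two sums and merge their nodes into one. The merged node can be placed exactly when the equation holds, and every node is determined by the unit vectors.
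\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:net}}\quad Take $\mathcal R$ from Theorem \ref{thm:circle}, and identify $\C$ with the span of $e_1$ and $e_2$. Our vector system has a unit vector $[\mu]$ for each term of degree at most $3\Delta$, with $[1]=e_1$ and $[\ii]=e_2$. It contains the equations $[\mu]+[-\mu]=0$, and $[\rho]=0$ for $\rho\in\mathcal R$.

To enforce condition (b) we use the third dimension. For each term $z$ of degree at most $3\Delta$, add unit vectors $a_z^\pm$, and abbreviate $c_z=(a_z^+-a_z^-)/2$. For each pair of terms with $\deg\mu+\deg z\le3\Delta$, add unit vectors $b_{\mu,z}^\pm$. Impose
\begin{align}
a_z^++a_z^-&=[z]-[\bar z],\label{eq:a}\\
25\,b_{\mu,z}^\pm&=9[\mu]+18[\mu z]-2[\mu\bar z]\pm12(e_3-c_z).\label{eq:b}
\end{align}
The system has polynomial size, and all its equations have weight at most $78$.

For a complex number $z=c+\ii s$ of modulus one, we have
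\begin{equation}\label{eq:625}
|9+18z-2\bar z|^2+144(1-c)^2=(9+16c)^2+400s^2+144(1-c)^2=625 .
\end{equation}
Hence the system has a solution in $\R^3$, given by $[\mu]=\mu^\circ$ and $a_z^\pm=(\im z^\circ)e_2\pm(\re z^\circ)e_3$.

Now consider any solution in $\R^h$. The parallelogram law applied to (\ref{eq:b}) gives
\begin{equation}\label{eq:par}
\big|9[\mu]+18[\mu z]-2[\mu\bar z]\big|^2+144|e_3-c_z|^2=625 .
\end{equation}
So the first summand does not depend on $\mu$. Subtracting the same quantity for $-z$, we see that
$$ 18\ip{[\mu]}{[\mu z]}-2\ip{[\mu]}{[\mu\bar z]} $$
does not depend on $\mu$. The same is true with $z$ and $\bar z$ exchanged. Hence $\ip{[\mu]}{[\mu z]}$ does not depend on $\mu$, which is condition (b). By Theorem \ref{thm:circle}, we have $[\mu]=\mu^\circ$ for all $\mu$.

The parallelogram law applied to (\ref{eq:a}) now gives $|c_z|^2=(\re z^\circ)^2$. Comparing (\ref{eq:625}) with (\ref{eq:par}) gives $|e_3-c_z|^2=(1-\re z^\circ)^2$. Together these force $c_z=(\re z^\circ)e_3$, which determines $a_z^\pm$ and $b_{\mu,z}^\pm$. The solution is therefore unique in every dimension. Apply Proposition \ref{prop:link}, and let $[u_0]$ be the distinguished sensor. \qed

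\subsection{Nuclear Norm Minimization}
Recall from \cite{CR09} that the {\it coherence} of a symmetric $N\times N$ matrix of rank $r$ is $N/r$ times the largest diagonal entry of the orthogonal projection onto its range. Its {\it condition number} is the ratio of its largest to its smallest non--zero singular value.

\begin{thm}\label{thm:mat}
Given an instance of SDF, one can construct in polynomial time an instance of (\ref{eq:nnm}) whose prescribed entries are integers of absolute value at most $16$, and whose optimal solution $A\in\R^{N\times N}$ is unique. The matrix $A$ is positive semidefinite, has rank $20$, and has coherence and condition number at most $18$. From any $\hat A$ with $\|\hat A-A\|_F\le\|A\|_F/50$, one can decide in polynomial time whether the SDF instance is feasible.
\end{thm}
\begin{proof}
We describe a symmetric partial matrix by listing vectors and prescribing some of their inner products, including all squared norms.

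For each term $\mu$ of degree at most $3\Delta$, take ten unit vectors $[\mu]_1,\ldots,[\mu]_{10}$. Prescribe $\ip{[\mu]_j}{[-\mu]_j}=-1$, and $\ip{[\mu]_j}{[z]_l}=0$ for all terms $\mu,z$ and all $j\ne l$. Given terms $\mu_j$ and integers $c_j$, we may add a vector $v$ and prescribe
$$ |v|^2=\sum_jc_j^2,\qquad\ip v{[\mu_j]_j}=c_j\quad\mbox{for }j=1,\ldots,10 . $$
Since the vectors $[\mu_j]_j$ are orthonormal, this forces $v=\sum_jc_j[\mu_j]_j$. Using vectors added in this way, prescribe
\begin{equation}\label{eq:m1}
\big\langle[\mu]_j+[1]_l,\ [\mu z]_j-[z]_l\big\rangle=0
\end{equation}
whenever $j\ne l$ and $\deg\mu+\deg z\le3\Delta$. For each relation $\rho=\sum_{j=1}^{10}c_j\mu_j$ in $\mathcal R$, also prescribe
\begin{equation}\label{eq:m2}
\Big\langle\sum_j[\mu_l]_j,\ \sum_jc_j[\mu_j]_j\Big\rangle=0\qquad\mbox{for }l=1,\ldots,10 .
\end{equation}
Let $s$ be the number of vectors so far. Add $s$ copies of each of the twenty vectors $[1]_j,[\ii]_j$, and $s$ copies of $[u_0]_1$. A copy is a unit vector that has inner product $1$ with its original. Thus $N=22s$, and all prescribed values are integers of absolute value at most $16$.

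All these conditions hold in $\C^{10}=\R^{20}$ if $[\mu]_j$ has the value $\mu^\circ$ in coordinate $j$ and zeros elsewhere. Let $V\in\R^{N\times20}$ have the resulting vectors as its rows, and let $A=VV^T$.

Conversely, consider any positive semidefinite completion, and write it as a Gram matrix. By (\ref{eq:m1}), we have $\ip{[\mu]_j}{[\mu z]_j}=\ip{[1]_l}{[z]_l}$ for $j\ne l$. Taking $\mu=1$ shows that the right--hand side does not depend on $l$. So each family $[\,\cdot\,]_j$ satisfies (b), and hence (\ref{eq:toep}), with a common functional $\mathcal L$. Condition (\ref{eq:m2}) says that $\mathcal L(\bar\mu_l\rho)=0$ for every $l$, whence $|[\rho]_j|^2=\mathcal L(\bar\rho\rho)=0$. Each family is therefore a representation of $\mathcal R$. By Theorem \ref{thm:circle}, the Gram matrix equals $A$.

Since the diagonal is prescribed, every feasible $X$ in (\ref{eq:nnm}) satisfies
$$ \|X\|_*\ge\tr X=\tr A=\|A\|_* , $$
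with equality only if $X$ is symmetric and positive semidefinite. Hence $A$ is the unique optimal solution.

The first $s$ rows of $V$ have squared norm at most $16$, and the copies of the basis vectors contribute $sI$ to $V^TV$. Thus $sI\preceq V^TV\preceq18sI$, which gives the rank and the condition number. The diagonal entries of $V(V^TV)^{-1}V^T$ are at most $16/s$, so the coherence is at most $22\cdot16/20<18$.

Finally, consider the $s\times s$ block of $A$ between the copies of $[u_0]_1$ and those of $[1]_1$. All its entries equal $\re u_0^\circ$, which is at least $0.9$ in the feasible case and at most $-0.9$ otherwise. We have $\|A\|_F\le\tr A\le37s$. Hence the average of $\hat A$ over this block differs from $\re u_0^\circ$ by at most $\|\hat A-A\|_F/s\le0.74$, and its sign decides feasibility.
\end{proof}

\subsection{Equivalence with Semidefinite Feasibility}
In the following statement, an algorithm for a promise problem needs to be correct only on inputs that satisfy the promise.

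\begin{cor}\label{cor:equiv}
The following problems are equivalent under polynomial--time Turing reductions. In particular, each of them is PosSLP--hard.
\begin{enumerate}
\item[(a)] SDF.
\item[(b)] Given a connected network in $\R^3$ with anchors $0,e_1,e_2,e_3$ and edge lengths in $\{1,2\}$, promised to be uniquely localizable, locate every sensor to within distance $1/2$.
\item[(c)] Given an instance of (\ref{eq:nnm}) with integer data, promised to have a unique solution of rank $20$ with coherence and condition number at most $18$, approximate that solution to relative Frobenius error $1/50$.
\item[(d)] Given an integer $b$ in unary and, with rational data, either a connected uniquely localizable network in any dimension or an instance of (\ref{eq:nnm}) with a unique solution, compute every coordinate of the solution to within $2^{-b}$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorems \ref{thm:net} and \ref{thm:mat} reduce (a) to (b) and to (c). Both of these reduce to (d); for (c), note that the solution has a non--zero integer entry, so its norm is at least $1$. To reduce (d) to (a), it suffices to describe the solution by a linear matrix inequality and to bound it by a number of polynomial bit length. Each coordinate can then be found by bisection.

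For a network in $\R^d$, use the Gram matrix of $e_1,\ldots,e_d$ and the sensors. The distance constraints are linear in this matrix, its entries include the coordinates of the sensors, and every positive semidefinite solution comes from a realization in some $\R^h$. The bound follows from connectivity.

For (\ref{eq:nnm}), norm duality shows that a feasible $X$ is optimal if and only if there are symmetric matrices $P,Q$ and a matrix $Y$ supported on $\Omega$ with
$$ \begin{bmatrix}P&X\\X^T&Q\end{bmatrix}\succeq0,\qquad\begin{bmatrix}I&Y\\Y^T&I\end{bmatrix}\succeq0,\qquad\tr P+\tr Q\le2\sum_{(j,l)\in\Omega}Y_{jl}A_{jl}. $$
The entries of an optimal $X$ are bounded by $\sum_{(j,l)\in\Omega}|A_{jl}|$. PosSLP--hardness follows from \cite{TV08}.
\end{proof}

\noindent{\bf Remarks}
\begin{enumerate}
\item Theorem \ref{thm:net} does not conflict with the characterization of tightness in \cite{SY07}. It shows that the accompanying polynomial time bound, which concerns the accuracy to which the SDP is solved, cannot be turned into a bound on the position error in $\R^3$ unless SDF is in P.
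\item The matrix $A$ of Theorem \ref{thm:mat} keeps its rank when any $N/22$ columns are deleted, so it is highly stable in the sense of \cite{ZSY09}. With exact real arithmetic, the algorithm of that paper reconstructs it with high probability from $O(N\log N)$ entries of its own choosing. The difficulty thus lies in which entries are revealed.
\item Our networks contain many collinear triples, and distinct nodes may occupy the same position. Likewise, the unrevealed entries of $A$ are algebraic numbers that need not be rational. The theorems do not cover points in general position, or matrices all of whose entries are promised to be short rationals.
\end{enumerate}

\section{Conclusion}\label{sec:concl}
We have shown that reconstruction from a tight semidefinite relaxation is, in the worst case, equivalent to exact semidefinite feasibility. This holds at constant accuracy, for networks in $\R^3$ and for incoherent, well--conditioned matrices of rank $20$. A proof of tightness therefore yields an efficient algorithm only when it comes with more information, such as a well--conditioned dual certificate, unless SDF is in P.

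Two cases remain open. The first is that of planar networks, since our proof uses the third dimension in (\ref{eq:b}). On the line, the positions are signed sums of the data and can be guessed and checked, so the analogue of Theorem \ref{thm:net} there would place SDF in $\mathrm{NP}\cap\mathrm{coNP}$. The second is the smallest rank for which Theorem \ref{thm:mat} holds. We have not tried to optimize the value $20$.

\begin{thebibliography}{99}
\small
\bibitem{ABKM09} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen, and P.~B. Miltersen. On the complexity of numerical analysis. {\it SIAM J. Comput.}, 38, 2009.
\bibitem{BKS17} B.~Barak, P.~K. Kothari, and D.~Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. In {\it Proc. STOC}, 2017.
\bibitem{BPR06} S.~Basu, R.~Pollack, and M.-F. Roy. {\it Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.
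\bibitem{B18} C.~Berkholz. The relation between polynomial calculus, Sherali--Adams, and sum--of--squares proofs. In {\it Proc. STACS}, 2018.
\bibitem{BX08} R.~Byers and H.~Xu. A new scaling for Newton's iteration for the polar decomposition and its backward stability. {\it SIAM J. Matrix Anal. Appl.}, 30, 2008.
\bibitem{CP10} E.~J. Cand\`es and Y.~Plan. Matrix completion with noise. {\it Proc. IEEE}, 98, 2010.
\bibitem{CR09} E.~J. Cand\`es and B.~Recht. Exact matrix completion via convex optimization. {\it Found. Comput. Math.}, 9, 2009.
\bibitem{CT10} E.~J. Cand\`es and T.~Tao. The power of convex relaxation: Near--optimal matrix completion. {\it IEEE Trans. Inform. Theory}, 56, 2010.
\bibitem{EY10} K.~Etessami and M.~Yannakakis. On the complexity of Nash equilibria and other fixed points. {\it SIAM J. Comput.}, 39, 2010.
\bibitem{GT14} S.~J. Gortler and D.~P. Thurston. Characterizing the universal rigidity of generic frameworks. {\it Discrete Comput. Geom.}, 51, 2014.
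\bibitem{HMRW14} M.~Hardt, R.~Meka, P.~Raghavendra, and B.~Weitz. Computational limits for matrix completion. In {\it Proc. COLT}, 2014.
\bibitem{H26} E.~Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
\bibitem{KM02} M.~Kapovich and J.~J. Millson. Universality theorems for configuration spaces of planar linkages. {\it Topology}, 41, 2002.
\bibitem{K1876} A.~B. Kempe. On a general method of describing plane curves of the $n$th degree by linkwork. {\it Proc. London Math. Soc.}, 7, 1876.
\bibitem{L01} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. {\it SIAM J. Optim.}, 11, 2001.
\bibitem{NF16} Y.~Nakatsukasa and R.~W. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: The power of Zolotarev's functions. {\it SIAM Rev.}, 58, 2016.
\bibitem{OD17} R.~O'Donnell. SOS is not obviously automatizable, even approximately. In {\it Proc. ITCS}, 2017.
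\bibitem{PK97} L.~Porkolab and L.~Khachiyan. On the complexity of semidefinite programs. {\it J. Global Optim.}, 10, 1997.
\bibitem{RW17} P.~Raghavendra and B.~Weitz. On the bit complexity of sum--of--squares proofs. In {\it Proc. ICALP}, 2017.
\bibitem{R97} M.~V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. {\it Math. Program.}, 77, 1997.
\bibitem{Saxe79} J.~B. Saxe. Embeddability of weighted graphs in $k$--space is strongly NP--hard. In {\it Proc. 17th Allerton Conference}, 1979.
\bibitem{SY07} A.~M.-C. So and Y.~Ye. Theory of semidefinite programming for sensor network localization. {\it Math. Program.}, 109, 2007.
\bibitem{St00} J.~F. Sturm. Error bounds for linear matrix inequalities. {\it SIAM J. Optim.}, 10, 2000.
\bibitem{T17} S.~Tanigawa. Singularity degree of the positive semidefinite matrix completion problem. {\it SIAM J. Optim.}, 27, 2017.
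\bibitem{TV08} S.~P. Tarasov and M.~N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. {\it Discrete Appl. Math.}, 156, 2008.
\bibitem{Y26} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, and B.~Zhou. Achieving order--optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
\bibitem{ZSY09} Z.~Zhu, A.~M.-C. So, and Y.~Ye. Fast and near--optimal matrix completion via randomized basis pursuit. arXiv preprint, May 2009.
\end{thebibliography}

\end{document}
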